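# Agnostic Learning under Probabilistic Lipschitzness: Passive Rates, Active Rates, and the Limits of PLAL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels are needed to compete with a VC class when the labels are deterministic and Probabilistically Lipschitz (PL) and the learner may output any classifier. Consider a fixed VC class with at least three members on $[0,1]^d$, $d\ge5$, and a fixed confidence. For every PL function with $\phi(1)=1$, we characterize the passive sample complexity, up to a logarithmic factor, by packing numbers of disagreement sets. For $\phi(\lambda)=\lambda^n$ and classes such as halfspaces, it is $\tilde\Theta(\epsilon^{-1-d/(3n+d)})$. If also $d\ge3n$, the optimal active label complexity is $\tilde\Theta(\epsilon^{-2d/(3n+d)})$. For these classes, the PLAL procedure of Urner, Wulff and Ben-David, run on dyadic trees and followed by empirical risk minimization, needs $\Omega(\epsilon^{-1-d/(n+d)})$ labels, which is polynomially more than passive learning needs. We show that the separation stated in their Theorem 14 holds for no class, and that our active learner restores it.

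**Keywords:** learning theory, agnostic active learning, label complexity, lower bounds

## 1. Introduction

Probabilistic Lipschitzness expresses the belief that few instances lie close to an instance of the opposite label. Urner et al. (2013) used it to analyze PLAL, a procedure that labels an unlabeled sample almost correctly by querying within a hierarchy of clusters. For the PL function $\lambda^n$ on $[0,1]^d$, they showed that PLAL followed by empirical risk minimization (ERM) learns any VC class with $\tilde O(\epsilon^{-1-d/(n+d)})$ labels. This improves on proper passive learning. Their final result, Theorem 14, states that for $d\ge3n+1$ there is a class on which it improves on *every* passive learner.

To see how far these results can be improved, we ask what the best passive and active learners achieve under the same assumption. Agnostic learning is slow when two hypotheses are nearly tied. But on the set where they disagree, each is then about as accurate as a coin, so a slight advantage over a coin beats both. PL provides such an advantage at a much lower cost than that of reconstructing the labels, which is what PLAL pays for.

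Our bounds use one parameter of the class. Let $D_H(\lambda)$ be the largest size of a $\lambda$-separated set on which two members of $H$ disagree. For a PL function $\phi$ with $\phi(1)=1$, put
$$\Gamma(\epsilon)=\max\Big\{1,\ \sup_{\lambda>0}\min\big\{\phi(\lambda)/\epsilon,\ D_H(\lambda)^{1/3}\big\}\Big\}.$$
For $d\ge5$ and every VC class with $|H|\ge3$, we show that the passive sample complexity is $\tilde\Theta(\Gamma/\epsilon)$ and that active learning needs $\Omega(\Gamma^2)$ labels. When $\phi(\lambda)=\lambda^n$ and $D_H(\lambda)=\Theta(\lambda^{-s})$, we match the active bound up to logarithms if $s\ge3n$ or $H$ is finite. We also prove that the upper bound of Urner et al. (2013) for PLAL is tight. Table 1 compares the rates.

**Table 1:** Exponent of $1/\epsilon$ in the number of labels, for $\phi(\lambda)=\lambda^n$ and $d\ge\max\{5,3n\}$. The entries are tight for every VC class with at least three members, two of which disagree throughout some ball.

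| Learner | Exponent | Value at $d=6n$ |
|---|---|---|
| PLAL (dyadic tree), then ERM | $1+\frac d{n+d}$ | $13/7$ |
| Best passive learner | $1+\frac d{3n+d}$ | $5/3$ |
| Best active learner | $\frac{2d}{3n+d}$ | $4/3$ |

The results are statistical: we bound neither the running time nor the active learner's unlabeled sample. For infinite classes with $s<3n$ we determine the active rate only in the worst case over VC classes on $[0,1]^d$.

Section 3 sets up the notation. Sections 4 and 5 present the passive and the active learner. Section 6 proves the lower bounds, both for arbitrary learners and for PLAL. Two auxiliary lemmas are proved in the appendix.

## 2. Related Work

PLAL builds on the hierarchical sampling of Dasgupta and Hsu (2008), and Kpotufe et al. (2015) extend the analysis to data-dependent partitions. These works aim to recover the labels of a sample. For competing with a class under PL, Urner et al. (2013) give a lower bound of $\Omega(\epsilon^{-3/2})$ against arbitrary passive learners, for one class and $d\ge3n+1$.

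Known results also yield a passive upper bound. Add a nearest neighbor classifier to $H$ and run ERM on a second sample. By Theorem 12 of Urner et al. (2013), $m$ examples bring the approximation error down to $\eta=O(m^{-n/(n+d)})$. The standard excess error bound $\tilde O(\sqrt{\eta/m}+1/m)$ then gives sample complexity $\tilde O(\epsilon^{-1-d/(2n+d)})$. We show that neither this bound nor $\epsilon^{-3/2}$ is tight.

Ben-David and Urner (2014) study deterministic labels without PL and identify the role of the *diameter* $K$, the largest cardinality of a disagreement set. The closest work to ours is Ben-David et al. (2026). They prove the passive bound $\tilde O(v^{2/3}K^{1/3}/\epsilon)$ for VC-dimension $v$ and show that it is tight. The cube root in $\Gamma$ is theirs, and their setting corresponds to $\phi\equiv1$. Geometric classes such as halfspaces have infinite diameter, so that theory gives the rate $\epsilon^{-2}$ for them. Their learner memorizes points, which can never hurt. Ours must predict on whole cells, some of which contain both labels. Our main lower bound adapts the slightly biased labelings of a rare set used by Urner et al. (2013) and Ben-David et al. (2026).

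Two algorithmic ideas come from elsewhere. Bousquet and Zhivotovskiy (2021) select a pair of near-minimizers and, for finite diameter, vote at the points where the pair disagrees. Puchkin and Zhivotovskiy (2021) give an active version. Setting aside pairwise disagreement regions for extra queries is due to Hanneke (2025), who obtains label complexity $\tilde O(v\eta^2/\epsilon^2+v/\epsilon)$ for approximation error $\eta$. The new ingredients here are the analysis of voting on mixed cells, the choice of scale, and the checking and patching steps of the active learner.

## 3. Definitions

**Learning.** The domain is $\mathcal X=[0,1]^d$. A task consists of a distribution $P$ on $\mathcal X$ and a labeling $l:\mathcal X\to\{0,1\}$. We write $\mathrm{Err}(h;U)=P(U\cap\{h\ne l\})$, $\mathrm{Err}(h)=\mathrm{Err}(h;\mathcal X)$ and $\mathrm{Err}(H)=\inf_{h\in H}\mathrm{Err}(h)$. The *error rate* of $h$ on $U$ is $\mathrm{Err}(h;U)/P(U)$. A subscript $S$ denotes the empirical version on a sample $S$. We put $\Delta(f,g)=\{f\ne g\}$. The class $H$ has VC-dimension $1\le v<\infty$, and we make the usual measurability assumptions.

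With probability at least $1-\delta$, a learner must output a classifier of error at most $\mathrm{Err}(H)+\epsilon$. As in Urner et al. (2013), the output need not belong to $H$. Learners may be randomized. A passive learner receives i.i.d. labeled examples. An active learner receives an i.i.d. unlabeled *pool*, of any finite size fixed in advance, and pays only for the labels it requests.

We fix $\delta\le1/20$. Asymptotic notation refers to $\epsilon\to0$. Constants may depend on $d,n,\delta$ and $H$, and a tilde hides powers of $\log(1/\epsilon)$.

**Probabilistic Lipschitzness.** Throughout, $\phi:(0,\infty)\to[0,1]$ is non-decreasing and $\phi(1)=1$. We write $\phi(\lambda)=\lambda^n$ for $\min\{1,\lambda^n\}$, where $n>0$.

**Definition 1** *A task belongs to $\mathcal Q^d_\phi$ if, for every $\lambda>0$, the points $x$ with $P(\{y:\|x-y\|<\lambda,\ l(y)\ne l(x)\})>0$ have total mass at most $\phi(\lambda)$.*

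We let $m^{\rm pas}$ and $m^{\rm act}$ be the smallest numbers of labels with which a passive, respectively active, learner succeeds on every task in $\mathcal Q^d_\phi$.

**Diameter at a scale.** A set is $\lambda$-separated if its points are at pairwise distance at least $\lambda$.

**Definition 2** *Let $D_H(\lambda)$ be the largest size of a $\lambda$-separated subset of $\Delta(f,g)$, over $f,g\in H$. Put*
$$\Gamma_k(\epsilon)=\max\Big\{1,\ \sup_{\lambda>0}\min\big\{\phi(\lambda)/\epsilon,\ (D_H(\lambda)/k)^{1/3}\big\}\Big\},\qquad\Gamma=\Gamma_1 .$$
*The class has* disagreement dimension $s$ *if $D_H(\lambda)=\Theta(\lambda^{-s})$ as $\lambda\to0$.*

Every class has $D_H(\lambda)=O(\lambda^{-d})$, and $s=d$ if two hypotheses disagree throughout a ball. For dimension $s$ and $\phi(\lambda)=\lambda^n$, balancing the two terms gives
$$\Gamma(\epsilon)=\Theta\big(\epsilon^{-s/(3n+s)}\big).\tag{1}$$

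The *grid of level $j$* partitions $\mathcal X$ into cubes of side $2^{-j}$. Put $\lambda_j=2\sqrt d\,2^{-j}$. A set is *mixed* if both labels have positive mass in it.

**Lemma 3** *For a task in $\mathcal Q^d_\phi$, the mixed cubes of level $j$ have total mass at most $\phi(\lambda_j)$. For $f,g\in H$, the set $\Delta(f,g)$ meets at most $C_dD_H(\lambda_j)$ cubes of level $j+1$, and hence at most that many of level $j$. Here $C_d$ depends only on $d$.*

**Proof** A cube of level $j$ has diameter less than $\lambda_j$, which gives the first claim. The balls of radius $\lambda_j$ around a maximal $\lambda_j$-separated subset cover $\Delta(f,g)$, and each meets at most $C_d$ cubes of level $j+1$. ■

**Uniform deviations.** For a sample size $m$, put
$$\Pi=\min\{|H|,(2m+1)^v\},\qquad L=8\ln(8\Pi^2/\delta),\qquad a=L/m.$$
Note that $L\ge v$.

**Lemma 4** *Fix $U\subseteq\mathcal X$. With probability at least $1-\delta$ over a sample $S$ of size $m$, the following holds for all $f,g\in H$. Let $w=P(U\cap\Delta(f,g))$ and $r=P_S(U\cap\Delta(f,g))$. Then $|w-r|$ is at most $\sqrt{a\min\{w,r\}}+a$, and so is the absolute deviation of $\mathrm{Err}_S(f;U)-\mathrm{Err}_S(g;U)$ from its mean.*

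**Proof** We use the relative Vapnik–Chervonenkis inequalities (see Dasgupta et al., 2007). Suppose a family of sets has at most $\Pi^2$ traces on any $2m$ points, and let $b=(4/m)\ln(8\Pi^2/\delta)$. Then, with probability at least $1-\delta$, every member $E$ satisfies
$$|P(E)-P_S(E)|\le\sqrt{b\min\{P(E),P_S(E)\}}+b.$$
Apply this to the sets $E_{f,g}=U\cap\{f\ne l,\ g=l\}$. The two quantities in the lemma are the sum and the difference of the masses of $E_{f,g}$ and $E_{g,f}$, and $a=2b$. ■

## 4. Passive Learning

### 4.1. The algorithm

The learner finds the near-minimizer that is farthest from the empirical minimizer. It then takes majority votes on a grid over their disagreement set. It does not need to know $\phi$.

**Algorithm 1** (input: $H,m,\delta$)

1. Draw a sample $S$ of size $m$ and let $f\in H$ minimize $\mathrm{Err}_S$. Put $r(h)=P_S(\Delta(f,h))$ and
$$V=\{h\in H:\ \mathrm{Err}_S(h)\le\mathrm{Err}_S(f)+\sqrt{a\,r(h)}+a\}.$$
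Let $g\in V$ maximize $r(\cdot)$, and put $r=r(g)$ and $\Delta=\Delta(f,g)$.
2. If $r<2^{14}a$, return $f$. Otherwise put $\theta=32\sqrt{a/r}\le1/4$ and $K=mr/(32\theta)\ge1$.
3. Partition $\Delta$ into cells by the finest grid in which it meets at most $K$ cubes. If every grid qualifies, then $|\Delta|\le K$, and the cells are singletons.
4. Draw a fresh sample of size $\mathrm{Poisson}(m)$. Predict the majority label on each cell, with an independent fair coin for ties and empty cells. Predict with $f$ outside $\Delta$.

### 4.2. Error bound

Most cells may be empty, and a heavy mixed cell may be decided wrongly. The next lemma shows that mixed cells are charged only at the small rate $\theta$ at which the other cells gain. Its proof is in the appendix.

**Lemma 5** *Let a set $\Delta$ of mass $w$ be partitioned into at most $K$ cells, and let the mixed cells have total mass $u$. For $0<\theta\le1/4$, with probability at least $1-\delta$, the vote in Step 4 has error on $\Delta$ at most*
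$$\frac w2-\frac\theta2\Big(w-3u-\frac{4\theta K}m\Big)+\frac{\ln(1/\delta)}{2\theta m}.$$

**Theorem 6** *There is a constant $C$, depending only on $d$, such that the following holds for every $\phi$ and every task in $\mathcal Q_\phi^d$. If $m\ge CL\,\Gamma_v(\epsilon)/\epsilon$, then with probability at least $1-3\delta$, Algorithm 1 uses at most $3m$ examples and has error at most $\mathrm{Err}(H)+\epsilon$. In particular, $m^{\rm pas}=O((\Gamma/\epsilon)\log(1/\epsilon))$, and $m^{\rm pas}=O(\Gamma/\epsilon)$ for finite $H$.*

**Proof** The second sample has more than $2m$ points with probability at most $e^{-m/3}\le\delta$. Assume the events of Lemmas 4 and 5.

Every $h\in H$ with $\mathrm{Err}(h)\le\mathrm{Err}(f)$ belongs to $V$, so it has $r(h)\le r$. Lemma 4 therefore gives
$$\mathrm{Err}(f)\le\mathrm{Err}(H)+\sqrt{ar}+a,\qquad\mathrm{Err}(g)\le\mathrm{Err}(f)+2(\sqrt{ar}+a).$$
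If the algorithm stops in Step 2, its excess error is at most $129a\le\epsilon$.

Otherwise $w=P(\Delta)$ lies in $[r/2,2r]$. Exactly one of $f,g$ errs at each point of $\Delta$, so
$$\mathrm{Err}(f;\mathcal X\setminus\Delta)+\frac w2=\frac{\mathrm{Err}(f)+\mathrm{Err}(g)}2\le\mathrm{Err}(H)+3\sqrt{ar}.$$
In Lemma 5 we have $4\theta K/m=r/8$, and the last term is at most $\sqrt{ar}/64$. The excess error is thus at most
$$\sqrt{ar}\,\Big(3+\frac1{64}-16\,\frac{w-3u-r/8}{r}\Big).$$
This is negative if $u\le r/24$. It is always at most $70\sqrt{ar}$, since $u\le w\le2r$.

Suppose that $u>r/24$. Singletons are not mixed, so Step 3 chose a finest level $j$. By Lemma 3,
$$r<24\,\phi(\lambda_j),\qquad\frac{(mr)^{3/2}}{2^{10}\sqrt L}=K<C_dD_H(\lambda_j).$$
By Definition 2, either $\phi(\lambda_j)\le\epsilon\Gamma_v$ or $D_H(\lambda_j)\le v\Gamma_v^3\le L\Gamma_v^3$. In the first case $ar\le24\epsilon^2/C$. In the second,
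$$\sqrt{ar}=\frac{\sqrt L\sqrt{mr}}m\le(2^{10}C_d)^{1/3}\,\frac{L\Gamma_v}m\le(2^{10}C_d)^{1/3}\,\frac\epsilon C.$$
For large $C$, both cases give $70\sqrt{ar}\le\epsilon$. The final claims follow by replacing $\delta$ with $\delta/3$. ■

## 5. Active Learning

**Theorem 7** *Let $\phi(\lambda)=\lambda^n$ and $D_H(\lambda)=O(\lambda^{-s})$. If $s\ge3n$ or $H$ is finite, then $m^{\rm act}=\tilde O(\epsilon^{-2s/(3n+s)})$.*

If $s<3n$, the assumption also holds with $3n$ in place of $s$. Every such class therefore has $m^{\rm act}=\tilde O(1/\epsilon)$.

### 5.1. The algorithm

Put
$$T=\lceil\log_2(2/\epsilon)\rceil,\quad\tau=\frac\epsilon{2T},\quad\bar M=\min\{5/\epsilon,|H|^2\},\quad N=\bar M+\tau^{-2s/(3n+s)}.$$
In both cases of the theorem, $N=\tilde O(\epsilon^{-2s/(3n+s)})$.

The learner maintains a class $V\subseteq H$ and a region $U$ on which its prediction is still undecided. In each round it splits off a part of $U$ and fits a hypothesis there. If the estimation error could be too large, it compensates by correcting the hypothesis on a few cells.

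**Algorithm 2** Start with $V=H$ and $U=\mathcal X$. For $\rho=1,\frac12,\dots,2^{-(T-1)}$, do the following.

1. **Prune.** Draw $\tilde O(1/\rho)$ points and query those in $U$ on which $V$ is not unanimous. Use them to estimate all differences $\mathrm{Err}(h;U)-\mathrm{Err}(h';U)$, for $h,h'\in V$, to within $\rho/40$. Keep the hypotheses within $\rho/20$ of the empirical minimum.
2. **Isolate.** Set $A=\emptyset$. While some $g,g'\in V$ give $(U\setminus A)\cap\Delta(g,g')$ an estimated mass above $0.45\rho$, call this set a *piece* and add it to $A$. Let the pieces be $A_1,\dots,A_M$, with pairs $(g_i,g_i')$. If $M=0$, go to the next round.
3. **Fit.** Put $\gamma=\sqrt{M/N}$. Draw $\tilde O(1/(\gamma^2\rho))$ points and query those in $A$. By ERM on these, find $f\in V$ with
$$\mathrm{Err}(f;A)\le\inf_{h\in V}\mathrm{Err}(h;A)+\gamma\rho/4000.\tag{2}$$
4. **Check.** On each piece $A_i$, estimate the error rates of $f,g_i,g_i'$ to within $0.01$ from one sample. If the estimate for $f$ on some $A_i$ is at most $0.21$, halt. In that case, predict with $f$ on $A_i$. On $U\setminus A_i$, predict with whichever of $g_i,g_i'$ has the *larger* estimate.
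5. **Patch**, only if $\gamma\rho>\tau$.
   - Take the coarsest level $j$ with $\lambda_j^n\le M\rho/2500$. Its grid cuts each piece into at most $K=C_dD_H(\lambda_j)$ cells.
   - Group the cells of each piece into at most $\lceil1/\gamma\rceil$ *bundles* of at most $\lceil\gamma K\rceil$ cells each.
   - Draw $\tilde O(1)$ points from $P(\cdot\mid A)$. In each bundle that is hit, query one point per cell and extend its label to the cell.
   - Estimate the error rates of this table and of $f$ on the bundle to within $0.01$. Replace $f$ by the table there if the table's estimate is smaller by at least $0.02$.
6. Commit to $f$, with its patches, on $A$. Set $U\leftarrow U\setminus A$.

After the last round, predict on $U$ with any member of $V$.

Every draw uses a fresh block of the pool. The sets in Step 2 are Boolean combinations of at most $2T(\bar M+1)$ hypotheses, so they lie in a fixed VC class. One unlabeled block therefore estimates all their masses to within $\epsilon/40<0.05\rho$.

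In Step 5, a bundle with too few pool points is skipped, and a cell with no pool point gets label 0. Consider the bundles of mass at least $\gamma\rho/200$. We take the blocks so large that, with high probability, none of them is skipped, and in each the cells without a pool point carry at most 1% of its mass.

### 5.2. Error bound

At the start of each round, any two members of $V$ disagree on mass at most $\rho$ within $U$. This is trivial for $\rho=1$, and the stopping rule of Step 2 gives it for $\rho/2$. Consequently, Lemma 4 justifies the sample sizes in Steps 1 and 3.

The pieces are disjoint, have masses in $[0.4\rho,\rho]$, and come from distinct pairs. Since $\rho>\epsilon/2$, we have $M\le\bar M$ and $\gamma\le1$. The algorithm uses polynomially many samples in $1/\epsilon$, so a union bound makes all its estimates accurate at a logarithmic cost. We assume that they are.

**Lemma 8** *Let $\mathrm{opt}$ and $\mathrm{opt}'$ be the values of $\inf_{h\in V}\mathrm{Err}(h;U)$ before and after a round. If the algorithm halts in that round, its error on $U$ is at most $\mathrm{opt}$. Otherwise, with probability at least $1-\delta/(2T)$, its error on $A$ is at most $\mathrm{opt}-\mathrm{opt}'+\tau$.*

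**Proof** Pruning keeps every hypothesis within $\rho/40$ of $\mathrm{opt}$, so it preserves the infimum. Every survivor has error at most $\mathrm{opt}+\rho/10$ on $U$.

Suppose Step 4 halts at $A_i$. The estimates for $g_i$ and $g_i'$ sum to 1, so the selected one has error rate at least $0.49$ on $A_i$. The rate of $f$ there is at most $0.22$. The resulting error on $U$ is at most $\mathrm{opt}+\rho/10-0.27\cdot0.4\rho<\mathrm{opt}$.

Now suppose the algorithm does not halt. Since $\inf_V\mathrm{Err}(h;A)+\mathrm{opt}'\le\mathrm{opt}$, it suffices to come within $\tau$ of $\inf_V\mathrm{Err}(h;A)$. This is trivial if $M=0$, and it follows from (2) if $\gamma\rho\le\tau$.

In the remaining case Step 5 is run, and $f$ has error rate at least $0.2$ on every piece. A point drawn from $P(\cdot\mid A)$ selects a bundle $B$ with the following properties.

- With probability at least $1/9$, the error rate of $f$ on $B$ is at least $0.1$, because its mean is at least $0.2$.
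- With probability at most $1/40$, mixed cells carry more than 4% of $B$. Indeed, their mean share is at most $\phi(\lambda_j)/(0.4M\rho)\le10^{-3}$.
- With probability at most $1/40$, we have $P(B)<\gamma\rho/200$. Indeed, there are at most $2M/\gamma$ bundles, so those this light have total mass at most $M\rho/100$.

Call $B$ good if the first event holds and the other two fail. This has probability at least $1/9-1/20>0.06$. Hence $O(\log(T/\delta))$ draws hit a good bundle with the required probability.

On a good bundle the table has error rate at most $0.05$. It is therefore accepted, and it lowers the error by at least $0.05\cdot\gamma\rho/200=\gamma\rho/4000$. This cancels the last term of (2). No accepted table increases the error. ■

### 5.3. Number of queries

**Lemma 9** *With probability at least $1-\delta/(4T)$, a round makes $\tilde O(N)$ queries.*

**Proof** In Step 1, the region where $V$ is not unanimous has mass at most $\min\{1,|H|\rho\}$ within $U$. The expected cost is thus $\tilde O(\bar M)$. In Step 3 we have $P(A)\le M\rho$, so the expected cost is $\tilde O(M/\gamma^2)=\tilde O(N)$. Chernoff bounds give both with high probability.

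Step 4 costs $\tilde O(M)$, and Step 5 costs $\tilde O(1+\gamma K)$. When Step 5 is run, $M\rho>M\tau/\gamma=\tau\sqrt{MN}$ and $K=O((M\rho)^{-s/n})$. Using $\tau^{-s/n}\le N^{(3n+s)/(2n)}$, we obtain
$$\gamma K=O\Big(\sqrt{M/N}\,\big(\tau\sqrt{MN}\big)^{-s/n}\Big)=O\big(M^{(1-s/n)/2}N\big).$$
This is $O(N)$ if $s\ge3n$. It is also $O(N)$ for finite $H$, where $M\le|H|^2$. ■

**Proof of Theorem 7** The bounds of Lemma 8 telescope, starting from $\mathrm{opt}=\mathrm{Err}(H)$. If all rounds are completed, every member of $V$ is within $2^{-T}\le\epsilon/2$ of the infimum on the final $U$. In either case the total error is at most $\mathrm{Err}(H)+T\tau+\epsilon/2=\mathrm{Err}(H)+\epsilon$. By Lemma 9, the $T$ rounds make $\tilde O(N)$ queries. ■

## 6. Lower Bounds and Label Savings

### 6.1. Bounds for all learners

Our hard tasks place most of their mass on one point $z$, the *anchor*, at distance at least 1 from the rest of the support. Suppose the rest has mass at most $\phi(\lambda)$ and its oppositely labeled points are at distance at least $\lambda$. Then the task belongs to $\mathcal Q^d_\phi$. Indeed, Definition 1 counts no support point at scales up to $\lambda$, it does not count $z$ at scales below 1, and $\phi(1)=1$.

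The following lemma, proved in the appendix, provides an anchor for every class.

**Lemma 10** *Let $d\ge5$, $|H|\ge3$ and $\lambda>0$. There are $h,h'\in H$, a point $z$ with $h(z)=h'(z)$, and a nonempty $\lambda$-separated set $G\subseteq\Delta(h,h')$ at distance at least 1 from $z$, such that $|G|\ge c_dD_H(\lambda)$. Here $c_d>0$ depends only on $d$.*

**Lemma 11** *Let $G$ be a $\lambda$-separated set of $K$ points at distance at least 1 from $z$, divided into $k$ blocks of equal size. Suppose $H$ contains hypotheses $h_\sigma$, for $\sigma\in\{0,1\}^k$, that agree at $z$ and satisfy $h_\sigma=h_{\bar0}\oplus\sigma_i$ on block $i$. If $t=\min\{\phi(\lambda)/\epsilon,(K/k)^{1/3}\}\ge64$, then*
$$m^{\rm act}\ge2^{-15}kt^2,\qquad m^{\rm pas}\ge2^{-20}kt/\epsilon.$$

**Proof** Put $w=t\epsilon$, $\gamma=16/t$ and $N=k/(128\gamma^2)=2^{-15}kt^2$. Note that $N\le2^{-15}K/t$. Spread mass $w$ uniformly on $G$ and give the rest to $z$, labeled as the $h_\sigma$ label it. Draw $\sigma$ uniformly. Independently for each $x\in G$, let $l(x)=h_\sigma(x)$ with probability $1/2+\gamma$. Every outcome is a task in $\mathcal Q^d_\phi$.

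Consider a learner that sees the labels of at most $N$ points of $G$, of which $N_i$ are in block $i$. Flipping $\sigma_i$ changes the law of its transcript by a KL divergence of at most $16\gamma^2\,\mathbb E_\sigma N_i$, by the chain rule. By the inequalities of Pinsker and Jensen, the total variation distance, averaged over $i$ and $\sigma$, is at most $\sqrt{8\gamma^2N/k}=1/4$.

Flipping $\sigma_i$ also complements $h_\sigma$ on block $i$. So the output $f$ differs from $h_\sigma$ on an expected fraction at least $(1-1/4)/2=3/8$ of $G$. With probability at least $1/6$, this fraction is at least $1/4$.

Condition on $\sigma$ and on such a transcript. Then $f\ne h_\sigma$ on $K'\ge K/8$ points whose labels were not seen. These contribute independent terms $\pm w/K$ to $\mathrm{Err}(f)-\mathrm{Err}(h_\sigma)$, with signs of mean $2\gamma$. By Chebyshev's inequality, the signs sum to at least $\gamma K'\ge2K/t$, except with probability $1/(\gamma^2K')\le1/2048$. In that event
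$$\mathrm{Err}(f)-\mathrm{Err}(h_\sigma)\ge\frac wK\Big(\frac{2K}t-N\Big)>\epsilon.$$
The learner thus fails with probability greater than $1/7$ on some fixed task. Since $\delta<1/7$, stopping an active learner after $N$ queries proves the first bound.

A passive sample of size at most $N/(20w)$ hits $G$ more than $N$ times with probability at most $1/20$. Since $\delta+1/20<1/7$, the second bound follows. ■

**Theorem 12** *Let $d\ge5$ and $|H|\ge3$. For every $\phi$, we have $m^{\rm pas}=\Omega(\Gamma/\epsilon)$ and $m^{\rm act}=\Omega(\Gamma^2)$.*

**Proof** If $\Gamma$ exceeds a sufficiently large constant depending on $d$, choose $\lambda$ within a factor 2 of the supremum defining $\Gamma$. Then apply Lemmas 10 and 11 with $k=1$.

Otherwise take $h,h',z$ and one point $x\in G$ from Lemma 10. Give $x$ mass $2\epsilon$ and $z$ the rest, and label them by either $h$ or $h'$. A successful learner must predict $l(x)$ correctly in both tasks. It must therefore see that label with probability at least $1-2\delta\ge0.9$. This requires at least one query, or at least $0.45/\epsilon$ passive examples. ■

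Infinite classes can have a second source of difficulty.

**Proposition 13** *Let $d\ge5$ and $\phi(\lambda)=\lambda^n$. If $H$ contains the indicator of every singleton, then $m^{\rm act}=\Omega(\epsilon^{-\min\{1,d/n\}})$.*

**Proof** Put $\mu=(2\cdot3^d\epsilon)^{1/\max\{n,d\}}$. Give mass $2\epsilon$ to each of $K=\lfloor1/(2\mu)\rfloor^d$ points of a grid of spacing $\mu$ in $[1/2,1]^d$. Give the rest to the origin. Label one uniformly random grid point 1 and everything else 0.

At a scale $\lambda\le\mu$, Definition 1 counts no mass. For $\mu<\lambda\le1$, it counts mass at most $2\epsilon(3\lambda/\mu)^d$. This is at most $\lambda^n$, because the ratio of the two is monotone in $\lambda$ and is at most 1 at both endpoints.

The task is realizable, so the learner must identify the positive point. With $N$ queries it does so with probability at most $(N+1)/K$. ■

**Remark 14** *For $d\ge5$ and $\phi(\lambda)=\lambda^n$, Theorem 6 also has the optimal worst-case dependence on $v$, up to logarithms. Split a $\lambda$-grid in $[1/2,1]^d$ into $v$ equal blocks, where $\lambda^{3n+d}=\epsilon^3/v$, and let $H$ consist of all unions of blocks. Apply Lemma 11 with $k=v$ and $z=\bar0$. For $v\le c\,\epsilon^{-d/n}$, with $c$ depending on $d$ and $n$, the worst case of $m^{\rm pas}$ over classes of VC-dimension $v$ is then $\tilde\Theta\big(v^{(2n+d)/(3n+d)}\epsilon^{-1-d/(3n+d)}\big)$.*

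### 6.2. A bound for PLAL

We use the following properties of PLAL with a dyadic tree, the version analyzed in Section 5 of Urner et al. (2013). The tree halves the coordinates cyclically. In an active cell of depth $k$, PLAL obtains the labels of the first $q_k$ pool points, or of all of them if there are fewer. The numbers $q_k$ are non-decreasing. If the labels agree, PLAL extends that label to the cell. Otherwise, if unqueried points remain, it activates both children. We do not charge for repeated copies of a point.

Let $\mathrm{DIS}(H)$ be the set of points on which $H$ is not unanimous.

**Theorem 15** *Let $d\ge5$, $|H|\ge3$ and $\phi(\lambda)=\lambda^n$. Suppose that PLAL with a dyadic tree, followed by ERM over $H$, succeeds on $\mathcal Q^d_\phi$ for some choice of pool size and parameters. Then its label complexity is $\Omega(1/\epsilon)$. If $\mathrm{DIS}(H)$ is infinite, it is $\Omega(\epsilon^{-1-d/(n+d)})$.*

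**Proof** Let $m$ be the pool size.

*1. The query numbers are large.* Consider the two-point tasks in the proof of Theorem 12. If the first $\min\{m,q_0\}$ pool points all equal $z$, PLAL stops at the root without seeing $l(x)$. Hence $\min\{m,q_0\}\ge q:=\lceil0.45/\epsilon\rceil$. On the uniform distribution with a constant label, PLAL then makes at least $q$ queries. This proves the first claim.

*2. The pool is large.* Let $\mathrm{DIS}(H)$ be infinite. We first find a point $z$, a label $b$, and $v+1$ points at distance at least 1 from $z$, at each of which $H'=\{h\in H:h(z)=b\}$ takes both values.

If $H$ is finite, some disagreement set is infinite. Then $D_H$ is unbounded, and Lemma 10 provides these points. If $H$ is infinite, it has infinitely many restrictions to some cube $Q$ of diameter at most $1/20$. Since $\sqrt d/2>1.1$, some corner $z$ of $\mathcal X$ is at distance at least 1 from $Q$. For one value of $b$, the class $H'$ has infinitely many restrictions to $Q$. It therefore takes both values at infinitely many points of $Q$.

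Among the $v+1$ points, take a minimal subset $F$ that $H'$ does not shatter, and a labeling $l$ of $F$ that $H'$ does not realize. Then $|F|\ge2$. Put $l(z)=b$. Every member of $H$ errs somewhere on $F\cup\{z\}$. By minimality, for each $x\in F$ some member errs only at $x$.

Fix $x_1,x_2\in F$ and a small constant $p>0$. Give these two points masses $p-\epsilon$ and $p+\epsilon$, in either order. Give mass $2p$ to each other point of $F$, and the rest to $z$. For small enough $p$, both tasks belong to $\mathcal Q^d_\phi$ and $P(\{z\})\ge1/2$.

An $\epsilon$-optimal member of $H$ errs only at the lighter of $x_1,x_2$, so the output of ERM identifies the order. The two tasks have the same labeling, and their marginals have KL divergence $O(\epsilon^2/p)$. Hence $m\ge c/\epsilon^2$ for a constant $c>0$.

*3. A costly task.* For a dyadic length $\ell\le1/2$, divide $[1/2,1]^d$ into $K=(2\ell)^{-d}$ cubes of side $\ell$. In each, place two balls of radius $\ell/8$, labeled 0 and 1, whose centers are offset from the cube's center by $\pm\ell/4$ in the first coordinate. Spread mass $w=(\ell/4)^n$ uniformly over all the balls. Give the rest to the origin, with label 0. Distinct balls are at distance at least $\ell/4$, so the task belongs to $\mathcal Q^d_\phi$.

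Choose the smallest dyadic $\ell$ with $c\epsilon^{-2}w/K\ge2q$. Then $\ell^{n+d}=\Theta(\epsilon)$, and both $K$ and $qw$ are $\Theta(\epsilon^{-d/(n+d)})$. Except with probability $Ke^{-q/4}$, each of the $K$ cubes contains at least $q$ pool points.

There are $O(K\log K)$ tree cells that contain one of these cubes. In each, both labels have conditional probability at least $w/2$. So, except with a further probability $O(K\log K)\,e^{-qw/2}$, the first $q$ points of every such cell show both labels. Both exceptional probabilities tend to 0.

Now follow the path from the root to any of the $K$ cubes. No cell on it is declared homogeneous. Either some ancestor is queried completely, or the cube becomes active. In both cases at least $q$ distinct points of the cube are queried. The total is at least $qK=\Omega(\epsilon^{-1-d/(n+d)})$. ■

### 6.3. Label savings

**Corollary 16** *Let $d\ge5$ and $\phi(\lambda)=\lambda^n$, and let $H$ be a VC class with $|H|\ge3$.*

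1. *If $H$ has disagreement dimension $s$, then $m^{\rm pas}=\tilde\Theta(\epsilon^{-1-s/(3n+s)})$. If also $s\ge3n$ or $H$ is finite, then $m^{\rm act}=\tilde\Theta(\epsilon^{-2s/(3n+s)})$. For every $s>0$, active learning saves a polynomial factor over every passive learner.*
2. *The largest value of $m^{\rm act}$ over VC classes has order $\tilde\Theta(\epsilon^{-\kappa})$ and is attained by closed Euclidean balls, where*
$$\kappa=\begin{cases}d/n,&d\le n,\\ 1,&n\le d\le3n,\\ 2d/(3n+d),&d\ge3n.\end{cases}$$
3. *The label complexity of PLAL with a dyadic tree, followed by ERM, is $\Omega(m^{\rm pas})$. If $\mathrm{DIS}(H)$ is infinite, it exceeds $m^{\rm pas}$ by a polynomial factor.*

**Proof** Part 1 follows from (1) and Theorems 6, 7 and 12, since $\max\{1,\frac{2s}{3n+s}\}<1+\frac s{3n+s}$ for $s>0$.

For Part 2, balls have dimension $d$ and include the singletons, so Theorem 12 and Proposition 13 give the lower bound. Theorem 7 gives the upper bound for $d\ge n$. For $d\le n$, take the coarsest grid with $\lambda_j^n\le\epsilon/2$ and query one point of a large pool in each cube. This achieves error $\epsilon$ with $O(\epsilon^{-d/n})$ labels.

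For Part 3, suppose first that $\mathrm{DIS}(H)$ is finite. Then $H$ is finite and $\Gamma$ is bounded, so $m^{\rm pas}=O(1/\epsilon)$. In general, $m^{\rm pas}=\tilde O(\epsilon^{-1-d/(3n+d)})$. Compare these bounds with the two cases of Theorem 15. ■

Part 3 contradicts Theorem 14 of Urner et al. (2013), whose assumptions imply $d\ge7$ and $|H|\ge4$. The contradiction does not depend on randomization: memorization suffices when $\mathrm{DIS}(H)$ is finite, and the deterministic learner of Section 2 suffices otherwise. The gap in their argument is that it counts PLAL's queries only on the tasks built for the passive lower bound, whereas the statement concerns all of $\mathcal Q^d_\phi$. Their separations for proper and for unrestricted learning (their Theorems 11 and 13) are not affected.

The four-element class in their proof has $s=d$. Its passive complexity is therefore $\Theta(\epsilon^{-1-d/(3n+d)})$ and its active complexity is $\tilde\Theta(\epsilon^{-2d/(3n+d)})$. So active learning does help on that class, although for $d>3n$ no active learner attains $O(1/\epsilon)$ on all of $\mathcal Q^d_\phi$. For $d<3n$, this class and the class of balls have the same dimension but different active rates. A class-by-class answer in that range thus needs a further parameter, which we leave open.

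## Appendix

### Proof of Lemma 5

Ignore cells of mass zero. In a given cell, let the two labels have masses $p\ge q$, and put $\mu=p+q$ and $\beta=p-q$. Let $Z=\beta$ if the vote selects the label of mass $p$, and $Z=-\beta$ otherwise. The error on the cell is $(\mu-Z)/2$. Since the sample size is Poisson, the variables $Z$ of different cells are independent.

Let $\nu(i,j)=e^{-m\mu}(mp)^i(mq)^j/(i!\,j!)$ be the law of the two label counts. For $i<j$ we have $\nu(i,j)\le\nu(j,i)$. The vote therefore selects the other label with probability
$$\frac12\sum_{i,j}\min\{\nu(i,j),\nu(j,i)\}\le\frac12\sum_{i,j}\sqrt{\nu(i,j)\nu(j,i)}=\frac12e^{-R},$$
where $R=m(\sqrt p-\sqrt q)^2\ge m\beta^2/(2\mu)$. With $t=\theta m$, it follows that
$$\mathbb E e^{-tZ}\le e^{-t\beta}+e^{-R}\sinh(t\beta).\tag{3}$$

**Mixed cells.** If $\beta\ge2\theta\mu$, then $R\ge t\beta$, and (3) is at most $1-(1-e^{-t\beta})^2/2\le1$. Otherwise $\mathbb Ee^{-tZ}\le e^{t\beta}\le e^{2t\theta\mu}$. The last bound thus holds in both cases.

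**Other cells.** Here $\beta=\mu$ and $R=m\mu$. Using $e^x-1\le xe^x$ and $\theta\le1/4$, we obtain from (3)
$$\mathbb Ee^{-tZ}\le e^{-\theta R}\Big(1+e^{-R}\,\frac{e^{2\theta R}-1}2\Big)\le e^{-\theta R}\big(1+\theta Re^{-R/2}\big)\le\exp\big(-t\mu(1-e^{-R/2})\big).$$
Moreover, $\mu(1-e^{-R/2})\ge\theta(\mu-4\theta/m)$. For $R\ge4\theta$ this follows from $1-e^{-2\theta}\ge\theta$, and otherwise the right side is negative.

Multiplying over all cells gives
$$\mathbb E\exp\Big(-t\sum Z\Big)\le\exp\big(-t\theta(w-3u-4\theta K/m)\big).$$
By Markov's inequality, with probability at least $1-\delta$,
$$\sum Z\ge\theta(w-3u-4\theta K/m)-\ln(1/\delta)/t.$$
The error on $\Delta$ is $(w-\sum Z)/2$, which proves the lemma. ■

### Proof of Lemma 10

Take $h,h'\in H$ and a $\lambda$-separated set $G_0\subseteq\Delta(h,h')$ of size $D_H(\lambda)$. Suppose $h$ and $h'$ disagree everywhere. A third hypothesis then disagrees with one of them on at least half of $G_0$. It also agrees with that one somewhere, because it differs from the other. At the cost of a factor 2, we may thus assume that $h$ and $h'$ agree somewhere.

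Tile $\mathcal X$ by congruent closed cubes of diameter at most $1/20$, whose number depends only on $d$. Call two cubes adjacent if their distance is at least 1. We claim that this graph is connected. Every point is at distance at least $\sqrt d/2>1.1$ from some corner of $\mathcal X$, so every cube is adjacent to a corner cube. Two corner cubes are adjacent if their corners differ in at least two coordinates. If the corners differ in one coordinate, both cubes are adjacent to the cube opposite to one of them.

Some cube $Q_0$ contains a subset $G_1\subseteq G_0$ of size at least $c_dD_H(\lambda)$. Take a shortest walk $Q_0,\dots,Q_j$ of positive length whose last cube contains a point $z$ with $h(z)=h'(z)$.

If $j=1$, take $G=G_1$. If $j>1$, minimality implies $Q_{j-1}\subseteq\Delta(h,h')$, and we take $G$ to be the translate of $G_1$ in $Q_{j-1}$. In both cases $G$ lies in a cube adjacent to $Q_j$, so it is at distance at least 1 from $z$. ■
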